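\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\Cot}{\mathsf{C}}
\newcommand{\XX}{X_{N,n}^{\mu}}
\numberwithin{equation}{section}

\begin{document}
\small

\title{\bf Large deviations for cubes and cotype\\ in isotropic log-concave random polytope spaces}
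\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $\XX$ be the normed space whose unit ball is the absolute convex hull of $N=\gamma n$ independent samples from an isotropic log-concave measure $\mu$ on $\R^n$, where $\gamma$ exceeds an absolute constant.
Extending work of Huang and Tikhomirov, Hmadi showed that $\XX$ has dimension-free cotype outside an event of probability at most $C\gamma\exp(-cn^{1/4})$.
We give two-sided estimates for the exceptional probability.
If $\gamma$ is bounded and $k\to\infty$ with $2^k\ls\sqrt n$, then for every $\mu$ the space $\XX$ contains a $(1+k^{-2})$-isomorphic copy of $\ell_\infty^k$ with probability $\exp(-(\frac{\ln2}{4}+o(1))\,nk2^k)$.
This universality ends at the scale $\sqrt n$: when $2^k$ is of order $n^\beta$ with $1/2<\beta<1$, the Gaussian and the exponential measure have different rates.
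The cotype $2$ constant is at least $t$ with probability $\exp(-ne^{t^2/2}t^{O(1)})$, provided that $t\gr2$ and $t^C\gamma\ls e^{t^2/2}\ls t^{-C}n/\gamma$.
In particular, for bounded $\gamma$ the exponent $n^{1/4}$ can be raised to $n$, and no measure admits an exponent of larger order.
The lower bounds come from planting a prescribed polytope as a section.
The upper bounds use a large deviation form of Kashin's theorem and a sharp entropy inequality for quotients of $\ell_1^N$.
\end{abstract}

\section{Introduction}

Sample $N>n$ points $X_1,\ldots,X_N$ independently from an isotropic log-concave probability measure $\mu$ on $\R^n$.
Their absolute convex hull $P_{N,n}^\mu$ is almost surely the unit ball of an $n$-dimensional normed space, which we call $\XX$.
Throughout, $\gamma:=N/n$.

Huang and Tikhomirov \cite{HT26} showed that, for the Gaussian measure and for $\gamma$ in a compact subset of $(1,\infty)$, this space has finite cotype with parameters independent of $n$, with probability $1-O(1/n)$.
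Hmadi \cite{Hm26} treated every isotropic log-concave measure and every $\gamma$ above an absolute constant.
He proved that, outside an event of probability at most
\begin{equation}\label{eq:hmadi}
C\gamma\exp(-cn^{1/4}),
\end{equation}
all $k$-dimensional subspaces of $\XX$ are at distance at least $c\gamma^{-C}k^\alpha$ from $\ell_\infty^k$, and he deduced a cotype inequality whose exponent and constant depend only on $\gamma$.
He also remarked that his scheme of proof cannot give an exponent better than $n^{1/4}$.

Our aim is to find out how far \eqref{eq:hmadi} can be improved by any method.
This requires lower bounds for the probability that a random polytope does have a cubical section.
We prove such bounds for every $\mu$, together with upper bounds that match them in a wide range.

\subsection{Main results}

Write $p_\mu(k,D)$ for the probability that $\XX$ has a $k$-dimensional subspace $E$ with $\BM(E,\ell_\infty^k)\ls D$.
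The {\it exponential measure} is the isotropic measure with density $2^{-n/2}\exp(-\sqrt2\|x\|_1)$.
In the statements below $\gamma_0,C,c>0$ are suitable absolute constants.
Our main result concerns almost isometric cubes.

\begin{theorem}\label{thm:cubes}
Let $\gamma\gr\gamma_0$, let $k\gr2$, put $m=2^{k-1}$ and suppose that $k\gamma\ls m\ls n/\gamma$.
Then every isotropic log-concave probability measure $\mu$ on $\R^n$ satisfies
$$\ln\frac{\min\{m,n/m\}}{\gamma}-C\ln k\ \ls\ -\frac{2}{nm}\ln p_\mu(k,1+k^{-2})\ \ls\ \ln\frac m\gamma+C\ln k.$$
Up to an error $O(\ln k)$, the left side is attained by the exponential measure and the right side by the standard Gaussian measure.
\end{theorem}

For $m\ls\sqrt n$ the two main terms coincide.
Thus, if $\gamma\gr\gamma_0$ is bounded and $k\to\infty$ with $2^k\ls\sqrt n$, then uniformly in $\mu$
$$p_\mu(k,1+k^{-2})=\exp\left(-\Big(\frac{\ln 2}{4}+o(1)\Big)\,nk2^k\right).$$
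If instead $m$ is of order $n^\beta$ with $1/2<\beta<1$, then $-\ln p_\mu(k,1+k^{-2})$ is asymptotic to $\frac\beta2nm\ln n$ for the Gaussian measure and to $\frac{1-\beta}2nm\ln n$ for the exponential measure.

We turn to isomorphic cubes and to cotype.
For $q\in[2,\infty)$ the cotype $q$ constant $\Cot_q({\bf Y})$ of a normed space ${\bf Y}$ is the least number such that
$$\Big(\sum_i\|y_i\|^q\Big)^{1/q}\ls\Cot_q({\bf Y})\Big(\Exp_\sigma\Big\|\sum_i\sigma_iy_i\Big\|^q\Big)^{1/q}$$
for all finite sequences in ${\bf Y}$, where the $\sigma_i$ are independent uniform signs.
Set
$$I(x):=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)\quad(0\ls x\ls1),\qquad \kappa_q:=\inf_{0<x\ls1}\frac{I(x)}{x^q}.$$
Then $\kappa_2=1/2$ and $1/2\ls\kappa_q\ls\ln2$.

\begin{theorem}\label{thm:cotype}
Let $\gamma\gr\gamma_0$ and let $\mu$ be any isotropic log-concave probability measure on $\R^n$.
\begin{enumerate}
\item[\rm(i)] Let $k\gr2$, $D\gr1+k^{-2}$ and $m=\exp(kI(1/D))$. If $k^C\gamma\ls m\ls k^{-C}n/\gamma$, then
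$$\exp(-k^Cnm)\ls p_\mu(k,D)\ls\exp(-cnm).$$
\item[\rm(ii)] Let $q\gr2$, $t\gr2$ and $m=\exp(\kappa_qt^q)$. If $t^{Cq}\gamma\ls m\ls t^{-Cq}n/\gamma$, then
$$\exp(-t^{Cq}nm)\ls\Prob\{\Cot_q(\XX)\gr t\}\ls\exp(-cnm).$$
\end{enumerate}
\end{theorem}

The tail of the cotype constant is therefore doubly exponential in this range, and the coefficient in the second exponent is the same for all measures.
The upper restriction on $m$ in (i) is needed in general, apart from the power of $k$; see Remark~\ref{rem:range}.

Theorem~\ref{thm:cotype} identifies the correct form of \eqref{eq:hmadi} for bounded $\gamma\gr\gamma_0$.
Taking $q=2$ and a large fixed $t$, we see that both conclusions of \cite{Hm26} hold with probability $1-e^{-cn}$ for large $n$, even with cotype $2$ and $\alpha=1/2$.
Conversely, whichever dimension-free constants and exponents are inserted in those conclusions, and whichever measure is used, they fail with probability at least $e^{-O(n)}$.

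All the lower bounds valid for general $\mu$ are derived from the following construction, which applies to an arbitrary polytope.

\begin{theorem}\label{thm:plant}
Let $\gamma\gr\gamma_0$, $1\ls k<n$, $m\ls N/2$ and $0<\varepsilon\ls1/2$.
Let $F$ be a $k$-dimensional normed space whose unit ball is the absolute convex hull of $m$ points.
For every isotropic log-concave probability measure $\mu$ on $\R^n$, the span $E$ of the first $k$ coordinate vectors in $\XX$ satisfies $\BM(E,F)\ls1+\varepsilon$ with probability at least
$$\exp\left(-(nm+2Nk)\Big(\frac12\ln\Big(1+\frac m\gamma\Big)+C\ln\frac k\varepsilon\Big)\right).$$
\end{theorem}

The constants $I(1/D)$ and $\kappa_q$ in the upper bounds come from a deterministic inequality.

\begin{theorem}\label{thm:entropy}
Let $K\ne\{0\}$ be a subspace of $\ell_1^N$ and let $y_1,\ldots,y_k\in\ell_1^N/K$ satisfy $\Exp_\sigma\|\sum_i\sigma_iy_i\|=1$. Then
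$$\sum_{i=1}^kI(\|y_i\|)\ls2\ln\left(15\,\BM(K,\ell_2^{\dim K})\right).$$
\end{theorem}

Only the number $15$ can be improved.
Indeed, for $k\gr3$ write $\ell_\infty^k=\ell_1^m/K$ with $m=2^{k-1}$.
The unit vectors make the left side equal to $\ln(2m)$, while $\BM(K,\ell_2^{\dim K})\ls\sqrt m$ by John's theorem.

We next place these statements among earlier results.
Pisier \cite{Pi78,Pi82} proved that the quotient of $L_1$ by a subspace of non-trivial type has cotype $2$, and Theorem~\ref{thm:entropy} is a sharp quantitative form of the Hilbertian case.
For the Gaussian measure and bounded $\gamma$, Pisier's theorem and the theorems of Kashin \cite{Ka77} and Garnaev--Gluskin \cite{GG84} already give a bounded cotype $2$ constant with probability $1-e^{-cn}$.
We therefore do not regard the typical cotype $2$ behaviour as a contribution of this paper.
The contribution is the size of the tails and the constructions which show that it is correct.
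Neither \cite{HT26} nor \cite{Hm26} states a lower bound for the exceptional probability among its results, and we know of no earlier one.

\subsection{Elements of the proof}

Let $A$ be the $n\times N$ matrix with columns $X_j$, so that $\XX$ is isometric to $\ell_1^N/\Ker A$.
The proof in \cite{Hm26} runs on an event where $A/\sqrt n$ has the restricted isometry property.
For the exponential measure a single long column destroys this property with probability $e^{-O(\sqrt n)}$; see \cite[Remark~3.7]{ALPTJ10}.
We work with the kernel instead and tolerate a few exceptional directions.
On our event $\Omega$, the set $\Ker A\cap B_1^N$ lies close to a subspace of dimension less than $d$, and each direction that we tolerate reduces the failure probability by a factor exponential in $n$.
An almost isometric copy of $\ell_\infty^k$ forces $(1-o(1))2^{k-1}$ exceptional directions.

For the lower bounds we divide half of the columns into $m$ blocks, one for each pair of vertices of the desired section.
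We ask that the first $k$ coordinates of every column in a block be close to a multiple of the corresponding vertex.
The remaining coordinates of the block average have length about $\sqrt{m/\gamma}$.
If they are made short, the other half of the columns can cancel them.
This has probability about $(m/\gamma)^{-n/2}$ for each block, which explains the main term of Theorem~\ref{thm:cubes}.

Section~2 contains the notation and the quoted results.
The event $\Omega$ is studied in Section~3 and its consequences in Section~4, where Theorem~\ref{thm:entropy} is proved.
Section~5 gives the constructions and proves Theorem~\ref{thm:plant}.
Theorems~\ref{thm:cubes} and \ref{thm:cotype} are completed in Section~6.

\section{Background}

\subsection{Notation and definitions}

The unit ball of $\ell_p^d$ is $B_p^d$, the coordinate vectors are $e_j$, and $[N]=\{1,\ldots,N\}$.
The symbol $|\cdot|$ stands for cardinality or volume, $\dist$ for Euclidean distance, and $\ln_+x$ for $\max\{\ln x,0\}$.
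For $w\in\R^N$ and $J\subset[N]$, the vector $w_J\in\R^N$ agrees with $w$ on $J$ and vanishes elsewhere.
We put $\sgn0=1$.
Absolute constants are denoted by $C,c,C_1,\ldots$, and the unnumbered ones may vary between occurrences.
The constant $\gamma_0\gr2$ is taken as large as the proofs require.

The function $I(x)=\sum_{l\gr1}x^{2l}/(2l(2l-1))$ is increasing and convex on $[0,1]$, with $I(1)=\ln2$. Hence
\begin{equation}\label{eq:I1}
\frac{x^2}2\ls I(x)\ls\frac{x^2}2(1+x^2).
\end{equation}
By convexity $I(x+\delta)-I(x)\ls I(1)-I(1-\delta)\ls\frac\delta2\ln\frac{2e}\delta$. Thus, for $k\gr2$,
\begin{equation}\label{eq:I2}
e^{kI(x')}\ls k^Ce^{kI(x)}\qquad\hbox{whenever }0\ls x\ls x'\ls\min\{1,x+3/k\}.
\end{equation}

\subsection{Isotropic log-concave estimates}

Isotropic means centered with identity covariance.
Log-concavity is preserved under products, linear images and conditioning on convex sets; we refer to \cite{BGVV14} for these facts.

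We need three pointwise bounds for densities.
The first is due to Fradelizi \cite{Fr97}.
The second is the slicing theorem of Klartag and Lehec \cite{KL25}, combined with the first.
The third is contained in \cite[Theorem~5.14]{LV07}.

\begin{theorem}\label{thm:density}
Let $f$ be a centered log-concave probability density on $\R^d$. Then $\sup f\ls e^df(0)$.
If $f$ is isotropic, then $f\ls C^d$ everywhere and $f\gr c^d$ on $\frac19B_2^d$.
\end{theorem}

The next two tail bounds are Paouris' inequality \cite{Pa06} and Borell's lemma, for which see \cite[Lemma~2.3]{ALPTJ10}.

\begin{theorem}\label{thm:tails}
An isotropic log-concave random vector $X$ in $\R^n$ satisfies $\Prob\{\|X\|_2\gr Cu\}\ls e^{-u}$ for $u\gr\sqrt n$, and $\Prob\{|\langle X,\theta\rangle|\gr Cu\}\ls2e^{-u}$ for $u\gr0$ and all unit vectors $\theta$.
\end{theorem}

Given an event $\mathcal E$ of probability $p$, the last tail is conditionally at most $\min\{1,2e^{-u}/p\}$. Integration gives
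\begin{equation}\label{eq:cond}
\Exp\big(\langle X,\theta\rangle^2\,\big|\,\mathcal E\big)\ls C\ln^2(e/p).
\end{equation}

We use the theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann only with a constant probability.

\begin{theorem}\label{thm:cov}{\rm\cite[Theorem~4.1]{ALPTJ10}.}
Let $Y_1,\ldots,Y_s$ be independent copies of an isotropic log-concave random vector in $\R^d$, with $s\gr Cd$.
With probability at least $c$, all unit vectors $\theta$ satisfy $\frac12\ls\frac1s\sum_{j\ls s}\langle Y_j,\theta\rangle^2\ls\frac32$.
\end{theorem}

\subsection{Banach-space preliminaries}

By John's theorem, every symmetric convex body in $\R^k$ has a linear image $Q$ with $k^{-1/2}B_2^k\subset Q\subset B_2^k$.
The Kahane--Khintchine inequality, with the constant of Lata{\l}a and Oleszkiewicz \cite{LO94}, states that in every normed space
\begin{equation}\label{eq:KK}
\Big(\Exp_\sigma\Big\|\sum_i\sigma_iy_i\Big\|^2\Big)^{1/2}\ls\sqrt2\,\Exp_\sigma\Big\|\sum_i\sigma_iy_i\Big\|.
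\end{equation}

One parameter will control cubes and cotype together.

\begin{definition}
For a non-zero normed space ${\bf Y}$, let $H({\bf Y})$ be the supremum of $\sum_iI(\|y_i\|)$ over all finite sequences with $\Exp_\sigma\|\sum_i\sigma_iy_i\|=1$.
\end{definition}

The normalization forces $\|y_i\|\ls1$, so the sum is defined.
Since $I(x)\gr\kappa_qx^q$, we have
\begin{equation}\label{eq:H1}
H({\bf Y})\gr\kappa_q\Cot_q({\bf Y})^q.
\end{equation}
If ${\bf Y}$ has a subspace $E$ with $\BM(E,\ell_\infty^k)\ls D$, then testing on the images of the unit vectors gives
\begin{equation}\label{eq:H2}
H({\bf Y})\gr kI(1/D)\qquad\hbox{and}\qquad\Cot_q({\bf Y})\gr k^{1/q}/D.
\end{equation}

\section{The high-probability event}

In this section $N>n$ is arbitrary and $L_\gamma:=\ln(e\gamma)$.

\begin{definition}\label{def:Omega}
For an integer $d\gr1$ and $\rho>0$, let $\Omega(d,\rho)$ be the event that some subspace $V\subset\R^N$ with $\dim V<d$ satisfies
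$$\dist(w,V)\ls\rho\|w\|_1\qquad\hbox{for all }w\in\Ker A.$$
For $M\gr1$, a number $R\gr\sqrt n$ is {\it $M$-admissible} if $\Prob\{\|X_1\|_2>R\}\ls N^{-M-1}$.
\end{definition}

Theorem~\ref{thm:tails} and Gaussian concentration provide the admissible values
\begin{equation}\label{eq:R}
R=C(\sqrt n+M\ln N)\ \hbox{ for every }\mu,\qquad R=C\sqrt{n+M\ln N}\ \hbox{ for the Gaussian measure}.
\end{equation}

\subsection{A net for the kernel}

The following lemma rests on Maurey's empirical method \cite{Pi81}.
We round more finely on the few long columns, an idea which appears in the work of Livshyts \cite{Li21}.

\begin{lemma}\label{lem:net}
Suppose that $L_\gamma\ls n$, put $s=\lceil n/L_\gamma\rceil$, let $1\ls M\ls N^2$ and let $R$ be $M$-admissible.
There is a non-random set $\mathcal N\subset\R^N$ with $|\mathcal N|\ls e^{Cn}$ such that, with probability at least $1-2e^{-nM}$, for every $w\in\Ker A\cap B_1^N$ some $z\in\mathcal N$ satisfies
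$$\|z-w\|_2\ls3/\sqrt s\qquad\hbox{and}\qquad\|Az\|_2\ls3R/\sqrt s.$$
\end{lemma}

\begin{proof}
Let $b=\lfloor n/\ln N\rfloor$ and $J=\{j:\|X_j\|_2>R\}$. By independence,
$$\Prob\{|J|>b\}\ls N^{b+1}N^{-(M+1)(b+1)}\ls e^{-nM}.$$
By Theorem~\ref{thm:tails} there is $C_1\gr1$ with $\Prob\{\max_j\|X_j\|_2>C_1N^3\}\ls Ne^{-2N^3}\ls e^{-nM}$.
We work outside these two events.

Let $\mathcal N_1$ consist of all averages of $s$ vectors from $\{0,\pm e_1,\ldots,\pm e_N\}$, with repetitions allowed.
As $n/L_\gamma\ls s\ls\min\{n,2n/L_\gamma\}$,
$$|\mathcal N_1|\ls\binom{2N+s}{s}\ls(3e\gamma L_\gamma)^{2n/L_\gamma}\ls e^{6n}.$$
Put $\delta=(C_1N^5)^{-1}$ and let $\mathcal N_2$ consist of the points of $\delta\mathbb Z^N\cap B_\infty^N$ with at most $b$ non-zero coordinates.
Then $|\mathcal N_2|\ls(3N/\delta)^b\ls e^{Cn}$. We take $\mathcal N=\mathcal N_1+\mathcal N_2$.

Fix $A$ and $w\in\Ker A\cap B_1^N$.
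Rounding $w_J$ towards zero gives $z''\in\mathcal N_2$ with $\|z''-w_J\|_1\ls N\delta$.
Both $\|z''-w_J\|_2$ and $\|A(z''-w_J)\|_2$ are then at most $1/N\ls1/\sqrt s$.
Let $\xi$ be a random vector equal to $\sgn(w_j)e_j$ with probability $|w_j|$ for $j\notin J$, and to $0$ otherwise.
It has mean $w_{J^c}$, and $\|\xi\|_2\ls1$, $\|A\xi\|_2\ls R$.
The average $z'$ of $s$ independent copies of $\xi$ therefore satisfies
$$\Exp\left(\|z'-w_{J^c}\|_2^2+R^{-2}\|A(z'-w_{J^c})\|_2^2\right)\ls2/s.$$
Choose a value $z'\in\mathcal N_1$ for which the expression in parentheses is at most $2/s$.
Since $Aw=0$, the point $z=z'+z''$ has both required properties.
\end{proof}

\subsection{Widths of the kernel}

For the Gaussian measure and $d=M=1$, the next proposition is essentially the Garnaev--Gluskin estimate \cite{GG84}.
What matters here is the dependence on $d$ and $M$.

\begin{proposition}\label{prop:Omega}
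Let $d\gr1$, $1\ls M\ls N^2$, and let $R$ be $M$-admissible. There is an absolute constant $C_0$ such that
$$\Prob\big(\Omega(d,\rho)\big)\gr1-3e^{-nM}\qquad\hbox{for}\qquad\rho=C_0e^{M/d}\,\frac{R\sqrt{L_\gamma}}{n}.$$
\end{proposition}

\begin{proof}
We take $C_0\gr6$. If $L_\gamma>n$, then $\rho\gr1$ and $V=\{0\}$ works.
Otherwise let $s$ and $\mathcal N$ be as in Lemma~\ref{lem:net}, and note that $3/\sqrt s\ls\rho/2$.
Call $z\in\mathcal N$ {\it small} if $\|Az\|_2\ls3R/\sqrt s$.
Call a sequence $z_1,z_2,\ldots$ {\it separated} if $\dist(z_l,\spn\{z_1,\ldots,z_{l-1}\})\gr\rho/2$ for each $l$.

Fix a separated sequence of length $d$ and let $Z$ be the matrix with these columns.
Gram--Schmidt orthogonalization gives $Z=UT$, where $U$ has orthonormal columns and $|\det T|\gr(\rho/2)^d$.
The matrix $AU$ is an isotropic log-concave random vector in $\R^{nd}$.
By Theorem~\ref{thm:density}, $AZ=(AU)T$ has density at most $(C/\rho)^{nd}$.
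Since $|B_2^n|\ls(C/\sqrt n)^n$, the probability that all of $z_1,\ldots,z_d$ are small is at most
$$\left(\frac{CR}{\rho\sqrt{sn}}\right)^{nd}\ls(C/C_0)^{nd}e^{-nM}.$$
There are at most $e^{Cnd}$ sequences in $\mathcal N$ of length $d$.
If $C_0$ is large, then with probability at least $1-e^{-nM}$ no separated sequence of small points has length $d$.

In that case let $V$ be the span of a maximal separated sequence of small points.
Then $\dim V<d$, and all small points are within $\rho/2$ of $V$.
On the event of Lemma~\ref{lem:net}, every $w\in\Ker A\cap B_1^N$ is within $\rho/2$ of a small point.
\end{proof}

\section{Deterministic estimates on \texorpdfstring{$\Omega$}{Omega}}

\subsection{The entropy inequality}

\begin{definition}
For a subspace $K\subset\ell_1^N$, let $\tau(K)$ be the least $\tau\gr1$ such that
$$\sum_{j=1}^N(\Exp w_j^2)^{1/2}\ls\tau\,(\Exp\|w\|_1^2)^{1/2}$$
for every random vector $w$ taking finitely many values in $K$.
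\end{definition}

The next proposition belongs to the circle of ideas of Pisier's lifting theorem \cite{Pi82}.
Subadditivity of entropy is used as in Nayak's bound for random access codes \cite{Nay99}, which Regev \cite{Re13} applied to dimension reduction in $L_1$.
The four-term relation in the proof is a linearity test in the spirit of \cite{BLR93}.

\begin{proposition}\label{prop:entropy}
Every proper subspace $K\subset\ell_1^N$ satisfies $H(\ell_1^N/K)\ls2\ln(10\,\tau(K))$.
\end{proposition}

\begin{proof}
Let $\tau=\tau(K)$ and let $y_1,\ldots,y_k$ satisfy $\Exp_\sigma\|\sum_i\sigma_iy_i\|=1$.
For each $\sigma$ choose a representative $a(\sigma)\in\ell_1^N$ of $\sum_i\sigma_iy_i$ of minimal norm, in such a way that $a(-\sigma)=-a(\sigma)$. Put
$$\alpha_j=\Exp_\sigma|a_j|,\qquad\beta_j=(\Exp_\sigma a_j^2)^{1/2},\qquad S=\sum_j\beta_j.$$
Then $\sum_j\alpha_j=1\ls S$. Indices with $\alpha_j=0$ are omitted from the sums below.

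As $a_j$ is odd, $g_j=2\max\{a_j,0\}/\alpha_j$ is a probability density with respect to the uniform measure on $\{-1,1\}^k$. Moreover,
$$x_{ji}:=\Exp_\sigma\sigma_ig_j=\alpha_j^{-1}\Exp_\sigma\sigma_ia_j,\qquad\Exp_\sigma g_j^2=2\beta_j^2/\alpha_j^2.$$
The $i$-th marginal of $g_j$ has relative entropy $I(|x_{ji}|)$.
Subadditivity of entropy and Jensen's inequality give
$$\sum_iI(|x_{ji}|)\ls\Exp_\sigma g_j\ln g_j\ls\ln(2\beta_j^2/\alpha_j^2).$$
Averaging with the weights $\alpha_j$ and using concavity of the logarithm, we get
\begin{equation}\label{eq:ent}
h:=\sum_j\alpha_j\sum_iI(|x_{ji}|)\ls\ln(2S^2).
\end{equation}
The vector $\Exp_\sigma\sigma_ia(\sigma)$ represents $y_i$, so $\|y_i\|\ls\sum_j\alpha_j|x_{ji}|$.
Since $I$ is increasing and convex, $\sum_iI(\|y_i\|)\ls h$.
It is now enough to show that $S\ls7\tau$.

Let $\widehat a_j(T)$, $T\subset[k]$, be the Walsh coefficients of $a_j$. They vanish for even $|T|$.
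By \eqref{eq:I1}, the linear parts satisfy
\begin{equation}\label{eq:lin}
\sum_j\Big(\sum_{|T|=1}\widehat a_j(T)^2\Big)^{1/2}=\sum_j\alpha_j\Big(\sum_ix_{ji}^2\Big)^{1/2}\ls\sqrt{2h}.
\end{equation}
Let $\sigma,\sigma'$ be independent uniform sign vectors.
Form $\zeta,\zeta'$ from them by exchanging $\sigma_i$ and $\sigma_i'$ with probability $1/2$, independently for each $i$.
Then $\sigma+\sigma'=\zeta+\zeta'$, and so
$$w:=a(\sigma)+a(\sigma')-a(\zeta)-a(\zeta')\in K.$$
The vectors $\zeta,\zeta'$ are again independent and uniform.
Each of them has coordinatewise correlation $1/2$ with each of $\sigma,\sigma'$. Therefore
$$\Exp w_j^2=\sum_{|T|\ \rm odd}(4-8\cdot2^{-|T|})\,\widehat a_j(T)^2\gr3\sum_{|T|\gr3}\widehat a_j(T)^2.$$
By \eqref{eq:KK} we have $(\Exp\|w\|_1^2)^{1/2}\ls4\sqrt2$.
The definition of $\tau$, together with \eqref{eq:ent} and \eqref{eq:lin}, gives
$$S\ls\sqrt{2\ln(2S^2)}+4\sqrt{2/3}\,\tau.$$
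If $S\gr6$, the first term is at most $S/2$ and hence $S\ls7\tau$. If $S<6$, the same bound holds because $\tau\gr1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $w$ take the values $w^l\in K$ with probabilities $p_l$.
The scalar case of \eqref{eq:KK} and the parallelogram law give
$$\sum_j(\Exp w_j^2)^{1/2}\ls\sqrt2\,\Exp_\sigma\Big\|\sum_l\sigma_l\sqrt{p_l}\,w^l\Big\|_1\ls\sqrt2\,\BM(K,\ell_2^{\dim K})\,(\Exp\|w\|_1^2)^{1/2}.$$
Thus $\tau(K)\ls\sqrt2\,\BM(K,\ell_2^{\dim K})$, and Proposition~\ref{prop:entropy} applies.
\end{proof}

On $\Omega$, the exceptional directions and the width contribute to $\tau$ additively.

\begin{lemma}\label{lem:tau}
On $\Omega(d,\rho)$ one has $\tau(\Ker A)\ls\sqrt{2d}+\rho\sqrt N$.
\end{lemma}

\begin{proof}
Let $w$ be a finitely valued random vector in $\Ker A$ with $\Exp\|w\|_1^2=1$.
Write $w=v+z$, where $v$ is the orthogonal projection of $w$ onto the subspace $V$ of Definition~\ref{def:Omega}.
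The random variables $v_1,\ldots,v_N$ span a subspace of $L_2$ of dimension less than $d$. Let $(h_l)$ be an orthonormal basis of it.
Then
$$(\Exp w_j^2)^{1/2}\ls\Big(\sum_l(\Exp w_jh_l)^2\Big)^{1/2}+(\Exp z_j^2)^{1/2}.$$
The sum over $j$ of the second terms is at most $\sqrt N(\Exp\|z\|_2^2)^{1/2}\ls\rho\sqrt N$.
By \eqref{eq:KK} and the Cauchy--Schwarz inequality, the sum of the first terms is at most
\[\sqrt2\,\Exp_\sigma\sum_j\Big|\Exp\Big(w_j\sum_l\sigma_lh_l\Big)\Big|\ls\sqrt2\,\Exp_\sigma\Exp\Big(\|w\|_1\Big|\sum_l\sigma_lh_l\Big|\Big)\ls\sqrt{2d}.\qedhere\]
\end{proof}

\subsection{Almost isometric copies of \texorpdfstring{$\ell_\infty^k$}{ell-infinity k}}

The preceding estimates count the exceptional directions up to a constant factor.
Theorem~\ref{thm:cubes} needs an asymptotically exact count, which we obtain from a trace computation.

\begin{lemma}\label{lem:trace}
Let $k\gr8$, $m=2^{k-1}$, $d\ls(1-7/k)m$ and $\rho\ls k^{-2}\sqrt{m/N}$.
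On $\Omega(d,\rho)$, no subspace $E$ of $\ell_1^N/\Ker A$ satisfies $\BM(E,\ell_\infty^k)\ls1+k^{-2}$.
\end{lemma}

\begin{proof}
Put $K=\Ker A$ and $\varepsilon=k^{-2}$.
Suppose that $y_1,\ldots,y_k\in\ell_1^N/K$ satisfy $\|x\|_\infty\ls\|\sum_ix_iy_i\|\ls(1+\varepsilon)\|x\|_\infty$ for all $x\in\R^k$.
Choose representatives $b^i$ of $y_i$ with $\|b^i\|_1\ls1+\varepsilon$.
The Hahn--Banach theorem gives $f_1,\ldots,f_k\in K^\perp\cap B_\infty^N$ with $\langle f_i,b^l\rangle=\delta_{il}$.
Let $\Sigma$ be the set of the $m$ sign vectors with $\sigma_1=1$.
For $\sigma\in\Sigma$ choose a representative $a^\sigma$ of $\sum_i\sigma_iy_i$ with $1\ls\|a^\sigma\|_1\ls1+\varepsilon$.

Put $\omega(j)=(\sgn f_i(j))_{i\ls k}$, and define $\Phi:\R^N\to\R^\Sigma$ by $\Phi e_j=\omega_1(j)\,e_{\omega_1(j)\omega(j)}$.
Its Hilbert--Schmidt norm is $\sqrt N$.
Since $\langle f_i,a^\sigma\rangle=\sigma_i$,
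$$\sum_j|a_j^\sigma|\sum_i\big(1-\sgn(a_j^\sigma)\sigma_if_i(j)\big)=k\|a^\sigma\|_1-k\ls1/k.$$
All terms are non-negative, and the inner sum is at least $1$ unless $\sgn(a_j^\sigma)\omega(j)=\sigma$.
Hence the indices violating this equality carry at most $1/k$ of the $\ell_1$ norm of $a^\sigma$.
Every other index satisfies $a_j^\sigma\Phi e_j=|a_j^\sigma|e_\sigma$.
It follows that $r^\sigma:=e_\sigma-\Phi a^\sigma$ has $\|r^\sigma\|_1\ls2/k$.

The vector $a^\sigma-\sum_i\sigma_ib^i$ lies in $K$ and has $\ell_1$ norm at most $4k$.
It can therefore be written as $v^\sigma+z^\sigma$, with $v^\sigma\in V$ and $\|z^\sigma\|_2\ls4k\rho$.
Let $\Pi$ be the orthogonal projection of $\R^\Sigma$ whose kernel is $\Phi V+\spn\{\Phi b^1,\ldots,\Phi b^k\}$. Then
$$m-\dim V-k\ls\operatorname{tr}\Pi=\sum_{\sigma\in\Sigma}\langle\Pi e_\sigma,\Phi z^\sigma+r^\sigma\rangle\ls\|\Phi^\top\Pi\|_{\mathrm{HS}}\cdot4k\rho\sqrt m+\frac{2m}k\ls\frac{6m}k.$$
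As $k^2\ls m$, we obtain $\dim V\gr(1-7/k)m\gr d$, a contradiction.
\end{proof}

\section{The planted event}

We adopt the assumptions of Theorem~\ref{thm:plant}.
Write $\R^n=\R^k\oplus\R^{n-k}$, with coordinate projections $\pi$ and $\pi'$.
Realize the unit ball of $F$ as $Q=\conv\{\pm v_1,\ldots,\pm v_m\}$ with $k^{-1/2}B_2^k\subset Q\subset B_2^k$, so that $|Q|\gr(2/k)^k$.
Set
$$\eta=\varepsilon/8,\qquad L=\ln(k/\eta)\ls4\ln(k/\varepsilon),\qquad b=\lfloor N/(2m)\rfloor.$$
Then $b\gr1$ and $n/b\ls4m/\gamma$.
Partition $[N]$ into blocks $J_1,\ldots,J_m$ of size $b$ and a remainder $J_0$ with $|J_0|\gr N/2$.
For $1\ls l\ls m$ let $\overline X_l=b^{-1}\sum_{j\in J_l}X_j$. This point belongs to $P_{N,n}^\mu$.

\subsection{A criterion for a prescribed section}

We control the section from outside by a projection and from inside by the block averages.

\begin{lemma}\label{lem:section}
Let $P=P_{N,n}^\mu$ and $\lambda,r>0$. Suppose that
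\begin{enumerate}
\item[\rm(a)] $\pi X_j\in\lambda Q$ for all $j\in J_0$, and $\conv\{\pm\pi'X_j:j\in J_0\}\supset rB_2^{n-k}$;
\item[\rm(b)] for each $1\ls l\ls m$ one has $\pi X_j\in\lambda(v_l+\eta Q)$ for all $j\in J_l$, and $\|\pi'\overline X_l\|_2\ls\eta r$.
\end{enumerate}
Then the space $E$ with unit ball $P\cap\R^k$ satisfies $\BM(E,F)\ls1+\varepsilon$.
\end{lemma}

\begin{proof}
We have $P\cap\R^k\subset\pi P\subset(1+\eta)\lambda Q$.
By (a) there are $u_l\in\eta P$ with $\pi'u_l=\pi'\overline X_l$.
The point $\overline X_l-u_l$ lies both in $(1+\eta)(P\cap\R^k)$ and in $\lambda(v_l+3\eta Q)$. Thus
$$\lambda Q\subset(1+\eta)(P\cap\R^k)+3\eta\lambda Q.$$
Comparing support functions gives $(1-3\eta)\lambda Q\subset(1+\eta)(P\cap\R^k)$.
Finally, $(1+\eta)^2/(1-3\eta)\ls1+8\eta$ for $\eta\ls1/16$.
\end{proof}

\subsection{Arbitrary log-concave measures}

Condition (a) confines $k$ coordinates to a very small set.
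The next lemma shows that the other coordinates remain non-degenerate, with a bound that does not depend on the size of that set.

\begin{lemma}\label{lem:inradius}
There is an absolute constant $c_1\in(0,1)$ such that, for every $0<\lambda\ls1/20$, condition {\rm(a)} holds with $r=c_1/k$ with probability at least $c\,(c\lambda/k)^{Nk}$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:density}, $\Prob\{\pi X_j\in\lambda Q\}\gr(c\lambda/k)^k$.
Condition on these events for all $j\in J_0$.
The vectors $Y_j=\pi'X_j$, $j\in J_0$, are then independent with a common log-concave law.

Fix a unit vector $\theta\in\R^{n-k}$, and let $f$ be the unconditioned density of $(\pi X_1,\langle\pi'X_1,\theta\rangle)$ on $\R^{k+1}$.
It is isotropic and log-concave.
The conditional density of $\langle Y_j,\theta\rangle$ is proportional to the log-concave function
$$g(u)=\frac1{|\lambda Q|}\int_{\lambda Q}f(x,u)\,dx.$$
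Theorem~\ref{thm:density} gives $G:=\sup g\ls C^{k+1}$, and $g(u)\gr c^{k+1}$ for $|u|\ls1/20$.
Choose $u_0$ with $g(u_0)\gr G/2$. For $|u|\ls1/20$,
$$g\Big(\Big(1-\frac1k\Big)u_0+\frac uk\Big)\gr g(u_0)^{1-1/k}g(u)^{1/k}\gr cG.$$
Hence $\int g\gr cG/k$, and the conditional density is bounded by $Ck$.
Consequently $\langle Y_j,\theta\rangle$ has conditional variance at least $c/k^2$, for every $\theta$.

Form $\lfloor|J_0|/2\rfloor$ disjoint pairs of indices and take the corresponding differences $Y_j-Y_{j'}$.
They are independent, centered and log-concave, with a common covariance matrix bounded below by $ck^{-2}\,\mathrm{Id}$.
Since $\gamma\gr\gamma_0$, Theorem~\ref{thm:cov} applies to their isotropic images.
With conditional probability at least $c$, it gives $\max_{j\in J_0}|\langle Y_j,\theta\rangle|\gr c_1/k$ for all unit vectors $\theta$.
This is the inclusion in (a).
\end{proof}

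For condition (b) we first find an event at unit scale and then contract it.
The contraction is applied only to the variables that occur in (b).
Their number is at most $bk+n$ for each block, whereas the block has $bn$ entries.

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
Let $Z$ have a centered log-concave density $f$ on $\R^d$, and let $0<\delta\ls1$.
By Theorem~\ref{thm:density}, $f(\delta x)\gr f(x)^\delta f(0)^{1-\delta}\gr e^{-d}f(x)$. Thus
\begin{equation}\label{eq:contract}
\Prob\{Z\in\delta W\}\gr(\delta/e)^d\,\Prob\{Z\in W\}\qquad\hbox{for every Borel set }W\subset\R^d.
\end{equation}

Fix $l\gr1$ and put $T_l=\frac1{20}(v_l+\eta Q)\subset\frac19B_2^k$. Theorem~\ref{thm:density} gives
\begin{equation}\label{eq:target}
\Prob\{\pi X_j\in T_l\}\gr(c\eta/k)^k\gr e^{-CkL}.
\end{equation}
Condition on $\pi X_j\in T_l$ for all $j\in J_l$.
These columns remain independent and identically distributed.
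By \eqref{eq:cond}, their second moments in every direction are at most $(CkL)^2$.
In particular their mean has length at most $CkL$, and the conditional expectation of $\|\overline X_l\|_2^2$ is at most $(CkL)^2(1+n/b)$.
Put $R_0=C_1kL\sqrt{1+m/\gamma}$ with $C_1$ large. Markov's inequality yields
$$\Prob\{\pi X_j\in T_l\hbox{ for all }j\in J_l,\ \ \|\pi'\overline X_l\|_2\ls R_0\}\gr\tfrac12e^{-CbkL}.$$

Now set $r=c_1/k$, $\delta=\eta r/R_0\ls1$ and $\lambda=\delta/20$. Then
\begin{equation}\label{eq:delta}
\ln(e/\delta)\ls\tfrac12\ln(1+m/\gamma)+CL.
\end{equation}
The vector $Z=((\pi X_j)_{j\in J_l},\pi'\overline X_l)$ has a centered log-concave density on $\R^{bk+n-k}$.
By \eqref{eq:contract}, the $l$-th block satisfies (b) with probability at least $\frac12e^{-CbkL}(\delta/e)^{bk+n}$.

The sets $J_0,\ldots,J_m$ are disjoint and $mb\ls N$.
By independence and Lemma~\ref{lem:inradius}, the probability $p$ that both (a) and (b) hold satisfies
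$$-\ln p\ls(nm+2Nk)\ln(e/\delta)+CNkL.$$
The theorem follows from \eqref{eq:delta} and Lemma~\ref{lem:section}.
\end{proof}

\subsection{The exponential measure}

The exponential measure offers a second mechanism.
One can enlarge the radius $r$ in (a) by making $n-k$ entries of $A$ very large, and less contraction is then needed in (b).

\begin{proposition}\label{prop:exp}
For the exponential measure and every $\Lambda\gr C\sqrt n$, the event in Theorem~\ref{thm:plant} has probability at least
$$\exp\left(-Cn\Lambda-CNk\ln\frac k\varepsilon-nm\ln_+\frac{64\sqrt{nm/\gamma}}{\varepsilon\Lambda}\right).$$
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:section} with $\lambda=1/20$ and $r=\Lambda/(2\sqrt n)$.
The entries of $A$ are independent, so its first $k$ rows may be treated separately.
As in \eqref{eq:target}, the conditions on these rows hold with probability at least $e^{-CNkL}$.

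Let $\Xi$ be the square matrix formed by $n-k$ of the vectors $\pi'X_j$, $j\in J_0$.
Theorem~\ref{thm:cov}, applied after adding independent columns, gives $\Prob\{\|\Xi\|\ls\Lambda/2\}\gr c$.
Translation by $\Lambda\,\mathrm{Id}$ changes the density of $\Xi$ by a factor of at most $e^{\sqrt2n\Lambda}$. Hence
$$\Prob\{\|\Xi-\Lambda\,\mathrm{Id}\|\ls\Lambda/2\}\gr ce^{-\sqrt2n\Lambda}.$$
On this event $\Xi B_1^{n-k}\supset n^{-1/2}\,\Xi B_2^{n-k}\supset rB_2^{n-k}$.

For $l\gr1$, Markov's inequality gives $\|\pi'\overline X_l\|_2\ls4\sqrt{m/\gamma}$ with probability at least $3/4$.
The density of $\pi'\overline X_l$ is even and log-concave, so \eqref{eq:contract} holds for it with $\delta^d$ in place of $(\delta/e)^d$.
Thus $\|\pi'\overline X_l\|_2\ls\eta r$ with probability at least
$$\frac34\min\Big\{1,\frac{\varepsilon\Lambda}{64\sqrt{nm/\gamma}}\Big\}^n.$$
Multiplying the probabilities of these independent events completes the proof.
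\end{proof}

\section{Final probability estimates}

\subsection{Almost isometric cubes}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
Write $p=p_\mu(k,1+k^{-2})$.
Since $k\gamma_0\ls2^{k-1}$, we may assume that $k\gr16$.
The hypotheses also give $L_\gamma\ls\ln m\ls k$, $\ln N\ls2\ln n$ and $Nk\ls nm$.

We first bound $p$ from below.
Theorem~\ref{thm:plant} with $F=\ell_\infty^k$ and $\varepsilon=k^{-2}$ gives
$$-\frac2{nm}\ln p\ls\Big(1+\frac{2k\gamma}m\Big)\Big(\ln\Big(1+\frac m\gamma\Big)+C\ln k\Big)\ls\ln\frac m\gamma+C'\ln k.$$
Here we used that $m/\gamma\gr k$ and that $\ln(1+x)/x$ is decreasing.
For the exponential measure and $m>\sqrt n$, Proposition~\ref{prop:exp} with $\Lambda=Cm$ gives the stronger estimate
$$-\frac2{nm}\ln p\ls\ln\frac n{m\gamma}+C\ln k.$$

We next bound $p$ from above.
Put $\vartheta=1$ for the Gaussian measure and $\vartheta=\max\{1,m/\sqrt n\}$ otherwise.
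All remaining assertions follow once we prove
\begin{equation}\label{eq:goal}
-\frac2{nm}\ln p\gr\Delta-C\ln k,\qquad\hbox{where }\Delta:=\ln\frac m{\gamma\vartheta^2}\ls k.
\end{equation}
We have $m\ln n/\sqrt n\ls2k\max\{1,m/\sqrt n\}$.
This is immediate for $n\ls m^2$, and for $n>m^2$ it follows from the monotonicity of $\ln x/\sqrt x$.
Similarly $m\ln n/n\ls\ln m\ls k$.
By \eqref{eq:R}, the number $R=Ck^2\vartheta\sqrt n$ is therefore $M$-admissible for all $1\ls M\ls km$.

Let $d=\lfloor(1-7/k)m\rfloor\gr(1-8/k)m$ and $M=\frac d2(\Delta-C_1\ln k)$, where $C_1$ is a large absolute constant.
We may suppose that $\Delta\gr(C_1+1)\ln k$, since otherwise \eqref{eq:goal} is trivial.
Then $1\ls M\ls km\ls N^2$.
The number $\rho$ of Proposition~\ref{prop:Omega} satisfies
$$\rho\sqrt{N/m}\ls Ce^{\Delta/2}k^{-C_1/2}\cdot k^2\vartheta\sqrt{\gamma L_\gamma/m}\ls Ck^{(5-C_1)/2}\ls k^{-2}.$$
Proposition~\ref{prop:Omega} and Lemma~\ref{lem:trace} now give $p\ls3e^{-nM}$.
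Since $2M/m\gr\Delta-C_1\ln k-8$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Isomorphic cubes and cotype}

Both upper bounds in Theorem~\ref{thm:cotype} follow from a tail estimate for $H$, in which no lower bound on $\gamma>1$ is needed.

\begin{proposition}\label{prop:Htail}
There is an absolute constant $C_*$ such that, if $m\gr C_*$ and
$$C_*\gamma\ln m\ls m\ls\frac n{C_*\gamma\ln^3m},$$
then $\Prob\{H(\XX)\gr\ln m\}\ls e^{-cnm}$ for every isotropic log-concave $\mu$.
\end{proposition}

\begin{proof}
Let $1\ls M\ls N^2$, and apply Proposition~\ref{prop:Omega} with $d=\lceil M\rceil$ and the first value of $R$ in \eqref{eq:R}.
By Lemma~\ref{lem:tau} and Proposition~\ref{prop:entropy}, with probability at least $1-3e^{-nM}$,
\begin{equation}\label{eq:Htail}
e^{H(\XX)}\ls C_1\left(M+\gamma L_\gamma+\gamma L_\gamma\frac{M^2\ln^2N}n\right),
\end{equation}
where $C_1\gr1$. Take $M=m/(2C_1)$, which is at least $3$ if $C_*$ is large.
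We have $L_\gamma\ls2\ln m$ and $\ln N\ls2\ln n$.
Moreover $n\gr x_0:=C_*\gamma m\ln^3m$ and $\ln x_0\ls6\ln m$, so
$$\frac{\ln^2n}n\ls\frac{\ln^2x_0}{x_0}\ls\frac{36}{C_*\gamma m\ln m}.$$
The right side of \eqref{eq:Htail} is thus at most $m/2+Cm/C_*$, which is less than $m$ for large $C_*$.
\end{proof}

For the lower bounds we need a polytope that approximates the cube with nearly the least possible number of vertices.
Random vertices of the cube will do.
The argument is a standard one; compare \cite{DFM92} and \cite{Nas19}.

\begin{lemma}\label{lem:vertices}
For $k\gr2$ and $0<x\ls1$, there are at most $k^Ce^{kI(x)}$ points whose absolute convex hull $Q$ satisfies $xB_\infty^k\subset Q\subset B_\infty^k$.
\end{lemma}

\begin{proof}
If $x>1-1/k$, take all vertices of the cube and use \eqref{eq:I2}.
Otherwise choose an integer $l\gr0$ such that $x'=1-2l/k$ lies in $[x+1/k,x+3/k]$.
The number of sign vectors with exactly $l$ negative entries is $\binom kl\gr2^ke^{-kI(x')}/(k+1)$.

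Let $\|\theta\|_1=1$, and suppose first that $\theta$ has non-negative coordinates.
On these sign vectors, $\langle\theta,\sigma\rangle$ has average $x'$ and never exceeds $1$.
It is therefore at least $x+1/(2k)$ on a proportion at least $1/(2k)$ of them.
By symmetry, for every $\theta$ with $\|\theta\|_1=1$,
$$\Prob_\sigma\Big\{\langle\theta,\sigma\rangle\gr x+\frac1{2k}\Big\}\gr p:=\frac{e^{-kI(x')}}{2k(k+1)}.$$
The unit sphere of $\ell_1^k$ has a $1/(2k)$-net in the $\ell_1$ metric with at most $(5k)^k$ points.
Sample $\lfloor k\ln(5k)/p\rfloor+1$ independent sign vectors.
With positive probability, each point of the net has inner product at least $x+1/(2k)$ with one of them.
The support function of their absolute convex hull is then at least $x\|\cdot\|_1$.
The bound on their number follows from \eqref{eq:I2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cotype}]
We have $\ln m\ls k$ in (i) and $\ln m\ls t^q$ in (ii).
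If $C$ is large, the hypotheses of Proposition~\ref{prop:Htail} hold in both cases.
The upper bounds follow from \eqref{eq:H1} and \eqref{eq:H2}.

Let $k\gr2$ and $D\gr1+k^{-2}$.
Apply Lemma~\ref{lem:vertices} with $x=(1+k^{-2})/D$.
By \eqref{eq:I2}, it gives a space $F$ with $\BM(F,\ell_\infty^k)\ls D/(1+k^{-2})$ whose unit ball is generated by $m'\ls k^Ce^{kI(1/D)}$ points.
In particular $\ln m'\ls Ck$.
Theorem~\ref{thm:plant} with $\varepsilon=k^{-2}$ now shows that, for an absolute constant $C_2\gr2$,
\begin{equation}\label{eq:low}
p_\mu(k,D)\gr\exp(-k^{C_2}n\overline m)\qquad\hbox{whenever}\quad\max\{\gamma,e^{kI(1/D)}\}\ls\overline m\ls k^{-C_2}n.
\end{equation}
Indeed, these restrictions ensure that $k<n$, $m'\ls N/2$ and $Nk\ls kn\overline m$.
Taking $\overline m=m$ proves (i).

For (ii) put $u=t^q\gr4$ and $x_0=u^{-1/2}$.
Let $x_*$ minimize $I(x)/x^q$ on $[x_0,1]$.
By \eqref{eq:I1}, for $x\ls x_0$ we have
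$$\frac{I(x)}{x^q}\gr\frac{x_0^{2-q}}2\gr\frac1{1+1/u}\cdot\frac{I(x_0)}{x_0^q}.$$
Thus $I(x_*)\ls(1+1/u)\kappa_qx_*^q$.
Comparison with $x=1$ also gives $x_*^q\gr I(x_*)\gr1/(2u)$. Set
$$k=\lceil u/x_*^q\rceil+1\ls u^3,\qquad D=(1+k^{-2})/x_*.$$
Then $kI(1/D)\ls(u/x_*^q+2)I(x_*)\ls\kappa_qu+3$.
Since $q\ls u\ls k$, we also have
$$\frac k{D^q}\gr u\,\frac k{k-1}\,e^{-q/k^2}\gr u.$$
By \eqref{eq:H2}, $\Prob\{\Cot_q(\XX)\gr t\}\gr p_\mu(k,D)$.
The lower bound in (ii) follows from \eqref{eq:low} with $\overline m=e^3m$.
\end{proof}

\begin{remark}\label{rem:range}
The upper bound in Theorem~\ref{thm:cotype}(i) can fail once $m$ exceeds $n/\gamma$ by a power of $k$.
Let $\mu$ be the exponential measure and $D=1+k^{-2}$, so that $e^{kI(1/D)}$ is comparable to $m=2^{k-1}$.
If $\gamma\ls m\ls N/2$ and $k<n$, then Proposition~\ref{prop:exp} with $\Lambda=Ck^2\sqrt{nm/\gamma}$ gives
$$-\ln p_\mu(k,D)\ls Ck^2n\big(\sqrt{nm/\gamma}+\gamma\big).$$
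When $\gamma$ is of order $n^{1/4}$ and $m$ is of order $k^5n/\gamma$, the right side is $o(nm)$.
\end{remark}

\footnotesize
\medskip

\noindent{\bf Keywords:} Random polytopes; large deviations; cotype; Kashin's theorem; quotients of $\ell_1$; log-concave measures.

\smallskip

\noindent{\bf 2020 MSC:} Primary 46B06; Secondary 46B07, 46B09, 52A23, 60D05, 60F10.

\end{document}
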